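# Generating all positive bases is hard: a dichotomy by coefficient pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *body*, or *positive basis*, of a finite set of vectors is a minimal subset whose convex hull contains the origin in its interior. Generating all bodies was known to be at least as hard as generating hypergraph transversals, which can be done in quasi-polynomial time. We prove that it is NP-hard, and we classify all restrictions on the absolute values of the nonzero entries of the vectors. If each vector has one nonzero entry, or two of equal absolute value, then all bodies can be generated in incremental polynomial time. For every other fixed multiset of absolute values, it is NP-complete to decide whether a given list of bodies can be extended. The same dichotomy holds, for polynomial total time, for generating all irredundant subsystems equivalent to a feasible system of linear inequalities. Our results do not determine the complexity of vertex enumeration for bounded polyhedra.

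**Keywords:** positive basis, body, enumeration problem, linear inequalities, irredundant subsystem, bidirected graph, negative cycle, dichotomy

## 1 Introduction and Main Results

Let $\mathcal A\subseteq\mathbb Q^n$ be a finite set of nonzero vectors. For $X\subseteq\mathcal A$, let $\operatorname{cone}(X)$ be the set of nonnegative combinations of $X$. We call $X$ a *body* if it is minimal with $\operatorname{cone}(X)=\mathbb R^n$. Equivalently, $X$ is minimal with the origin in the interior of its convex hull, or minimal such that the system

$$a^Tx\ge 0\qquad\text{for all } a\in X \tag{1}$$

has no nonzero solution. We write $\mathcal B=\mathcal B(\mathcal A)$ for the family of bodies. They are also known as *positive bases* [Davis, 1954].

The family $\mathcal B$ can be exponentially large. An algorithm generates a family in *polynomial total time* if its running time is polynomial in the sizes of the input and the output. It runs in *incremental polynomial time* if, from any partial list, it finds a further member or certifies completeness in time polynomial in the sizes of the input and the list. We call a generation problem *NP-hard* if it is NP-hard to decide whether a partial list can be extended. This excludes polynomial total time unless P=NP (see Lawler et al. [1980]).

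Body generation is one of the four geometric enumeration problems discussed by Boros et al. [2004] and Khachiyan et al. [2008]. Boros et al. showed that it contains the hypergraph transversal problem. They also gave an incremental polynomial algorithm for the minimal strongly connected spanning subgraphs of a digraph, which are the bodies of the vectors $e_j-e_i$ within their linear span. Hypergraph transversals can be generated in incremental quasi-polynomial time [Fredman and Khachiyan, 1996], so these results leave room for an algorithm of that quality for all bodies. To our knowledge, no stronger lower bound was known.

We show that the problem is NP-hard, and we locate where the hardness begins. The *pattern* of a vector is the multiset of absolute values of its nonzero entries. We call the patterns $\{\lambda\}$ and $\{\lambda,\lambda\}$ *bidirected*, since up to scaling such vectors are the columns of incidence matrices of bidirected graphs.

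**Theorem 1** *Fix a pattern $\tau$ that is not bidirected. Given $\mathcal A\subseteq\mathbb Q^n$ and a family $\mathcal X\subseteq\mathcal B(\mathcal A)$, it is NP-complete to decide whether $\mathcal X\ne\mathcal B(\mathcal A)$, even if $\operatorname{cone}(\mathcal A)=\mathbb R^n$ and all vectors of $\mathcal A$ have pattern $\tau$.*

The smallest cases are $\tau=\{1,2\}$ and $\tau=\{1,1,1\}$. For the remaining patterns we solve a slightly more general problem. Call $X\subseteq\mathcal A$ *generating* if $\operatorname{cone}(X)=\operatorname{cone}(\mathcal A)$.

**Theorem 2** *If every vector of $\mathcal A\subseteq\mathbb Q^n$ has a bidirected pattern, then the minimal generating subsets of $\mathcal A$, and in particular its bodies, can be generated in incremental polynomial time.*

Together the two theorems cover every class of inputs defined by patterns.

**Corollary 1** *Let $\Gamma$ be any set of patterns. For vectors with patterns in $\Gamma$, bodies can be generated in incremental polynomial time if all patterns in $\Gamma$ are bidirected. Otherwise the problem is NP-hard.* □

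Theorem 1 is proved in Section 2, by a short reduction from the negative cycle theorem of Khachiyan et al. [2008]. Theorem 2 takes more work and is proved in Section 3. We first explain the idea of the reduction, derive some consequences, and describe the closest earlier algorithms.

### 1.1 Bodies and Minimal Infeasible Subsystems

Suppose that a variable occurs in exactly two inequalities of (1), with opposite signs. If either inequality is removed, we obtain a nonzero solution by setting this variable to $1$ or $-1$ and all others to $0$. Hence *both inequalities belong to every body*. We call such a variable a *lock*. Locks let us impose constraints that no body can discard.

**Proposition 1** *From a rational system $a_i^Tx\ge b_i$, $i=1,\dots,m$, one can construct in polynomial time a set of vectors $H\cup\{c_1,\dots,c_m\}$ whose bodies are exactly the sets $H\cup\{c_i\mid i\in I\}$, where $I$ ranges over the minimal infeasible subsystems.*

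**Proof:** Choose an integer $M\ge1$ of polynomial size such that every feasible subsystem has a solution with $\|x\|_\infty\le M$ (see Schrijver [1986, Chapter 10]). Let $c_i$ represent the inequality $a_i^Tx-b_it\ge0$. Let $H$ represent the inequalities

$$Mt+\varepsilon x_j-y_{j\varepsilon}\ge0,\qquad y_{j\varepsilon}\ge 0,$$

for all coordinates $j$ and both signs $\varepsilon$. Each $y_{j\varepsilon}$ is a lock, so every body contains $H$. Every nonzero solution of $H$ has $t>0$. For $t=1$, the inequalities of $H$ can be satisfied exactly when $\|x\|_\infty\le M$. Thus $H\cup\{c_i\mid i\in I\}$ has a nonzero solution if and only if the subsystem $I$ is feasible. □

The *simplices* of $\mathcal A$ are the minimal subsets with the origin in their convex hull. They are the minimal infeasible subsystems of $a^Tx\ge1$, $a\in\mathcal A$, and generating them is equivalent to vertex enumeration for bounded polyhedra [Khachiyan et al., 2008]. Proposition 1 makes that problem a special case of body generation. We have no reduction in the other direction, so Theorem 1 gives no lower bound for it.

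### 1.2 Bodies and Descriptions of Polyhedra

An *irredundant description* of a system $Ax\ge b$ is a minimal subsystem with the same solution set. When the solution set is not full-dimensional, there may be many essentially different ones.

**Corollary 2** *Let $\Gamma$ be any set of patterns, and consider feasible rational systems $Ax\ge b$ in which the rows of $A$ have patterns in $\Gamma$. If all patterns in $\Gamma$ are bidirected, then the irredundant descriptions can be generated in polynomial total time. Otherwise the problem is NP-hard, even for $b=0$.*

**Proof:** If $b=0$ and the solution set is $\{0\}$, the irredundant descriptions are the bodies of the rows. So Theorem 1 gives the hardness.

In general, let $P\neq\emptyset$ be the solution set, and let $I$ be the set of inequalities that are tight on all of $P$. A subsystem $J$ defines $P$ if and only if

1. the rows in $J\cap I$ generate the same cone as the rows in $I$, and
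2. for each facet of $P$, some inequality in $J$ defines that facet.

Indeed, at a relative interior point of $P$ the tight inequalities are exactly those in $I$. Comparing the cones of feasible directions there, Farkas' lemma shows that the first condition is necessary. The necessity of the second is standard. Conversely, the first condition makes $J\cap I$ define the affine hull of $P$, and the second then cuts out $P$.

The inequalities defining different facets form disjoint classes, all disjoint from $I$ and computable by linear programming. An irredundant description therefore consists of a minimal generating subset of the rows in $I$ and one inequality from each class. These choices are independent, so Theorem 2 applies. □

Feasibility is essential here. The irredundant descriptions of an infeasible system are its minimal infeasible subsystems, and Khachiyan et al. [2008] showed that generating these is NP-hard already for inequalities $x_i-x_j\ge b_{ij}$.

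A feasible system has a bounded solution set exactly when its rows contain a body. Taking all right-hand sides equal to $-1$ in Theorem 1 gives a hard problem about full-dimensional polytopes.

**Corollary 3** *Given a rational system defining a full-dimensional polytope, it is NP-hard to generate all minimal subsystems whose solution sets are bounded.* □

### 1.3 Bodies and Bidirected Graphs

Theorem 2 extends the result of Boros et al. [2004] from digraphs to bidirected graphs. Its proof starts with the exchange method of Lawler et al. [1980], in the graph traversal form used by Schwikowski and Speckenmeyer [2002] and Boros et al. [2004]. This reduces the task to listing the minimal ways of replacing one vector while the others stay fixed. We express that problem in a skew-symmetric digraph, like the implication graph of Aspvall et al. [1979] for formulas with two literals per clause.

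For such formulas, Kullmann and Clewer [2026] generate in incremental polynomial time the minimal unsatisfiable subformulas containing a unit clause. Their nearly regular paths have the shape described in Lemma 5 below, and their result is closely related to Lemma 8 with no fixed vectors.

Two further difficulties arise in our setting. Fixed vectors create shortcuts, so a path need not give a minimal solution. Also, a vector can be replaced by two walks with different sources, and these may overlap. We address both by listing only those initial segments that are certain to occur in a solution, together with their extensions by one step. Their number is polynomial in the input size and the number of solutions. Once a constant number of them is fixed, the rest of a solution can be found by simpler searches.

## 2 Proof of Theorem 1

Linear programming decides whether a given set is a body, so the problem is in NP. For hardness we use the following result.

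**Proposition 2 (Khachiyan et al. [2008])** *Given a digraph $G=(V,E)$, weights $w:E\to\{-1,1\}$, and a family of simple directed cycles of negative weight, it is NP-complete to decide whether $G$ has a further such cycle.* □

This is Theorem 1 of that paper, together with its remark on splitting arcs. We may assume that $G$ has a negative cycle, since this can be tested in polynomial time. We may also assume that it has no loops or parallel arcs, since an arc of weight $w$ can be replaced by a path with weights $w,1,-1$. Put $k=|V|\ge2$.

Add a new vertex $r$. For every $v\in V$, add a directed path from $r$ to $v$ and another from $v$ to $r$. Each path has $k$ arcs of weight $1$ and its own new internal vertices. Let $H$ be the set of new arcs. The digraph formed by $H$ is strongly connected, and every vertex lies on a cycle of $H$ of weight $2k$.

We associate two homogeneous systems with this graph, each having one inequality for every arc $(u,v)\in E\cup H$. The first, for a fixed rational $\rho>1$, is

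$$x_v\le\rho^{\,w(u,v)}x_u. \tag{2}$$

The second has an extra variable $t$, and in it $x_r$ stands for the constant $0$:

$$x_v\le x_u+w(u,v)\,t. \tag{3}$$

**Lemma 1** *In both systems, the inequalities of $X\subseteq E\cup H$ have no nonzero solution if and only if $H\subseteq X$ and $X\cap E$ contains a negative cycle.*

**Proof:** Every arc of $H$ is incident with an internal vertex of one of the new paths, and the variable of that vertex is a lock. Hence $H\subseteq X$ is necessary, and we assume it from now on.

Suppose that $X\cap E$ contains a negative cycle $C$. In (2), the cycles of $H$ give $x_v\le\rho^{2k}x_v$, so $x_v\ge0$ for every vertex $v$. A vertex $u$ of $C$ satisfies $x_u\le\rho^{w(C)}x_u$, so $x_u=0$. Every vertex is reachable from $u$, and therefore $x=0$.

In (3), summing around a cycle of $H$ gives $t\ge0$, and summing around $C$ gives $t\le0$. With $t=0$, strong connectivity makes every $x_v$ equal to $x_r=0$.

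Now suppose that $X\cap E$ has no negative cycle. A simple cycle that uses an arc of $H$ contains two entire new paths and fewer than $k$ arcs of $E$, so its weight is positive. Thus $X$ has no negative cycle. The distances $d_v$ from $r$ then satisfy $d_r=0$ and $d_v\le d_u+w(u,v)$ for all $(u,v)\in X$. Consequently $x_v=\rho^{d_v}$ solves the inequalities of $X$ in (2), and $x_v=d_v$, $t=1$ solves them in (3). □

In both systems, then, the bodies are exactly the sets $H\cup C$, where $C$ is a negative cycle of $G$. It remains to obtain the prescribed pattern $\tau=\{\tau_1,\dots,\tau_h\}$.

If $\tau$ contains two values $\lambda<\mu$, use (2) with $\rho=\mu/\lambda$. After positive scaling, every vector has pattern $\{\lambda,\mu\}$. Otherwise $\tau$ consists of $h\ge3$ copies of one value $\lambda$, and we use (3) multiplied by $\lambda$. In either case, the pattern of each vector is a submultiset of $\tau$ with at least two elements.

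Introduce new variables $z_1,\dots,z_{h-1}$, and complete each vector to pattern $\tau$ by placing the missing values in these coordinates. For every $\varepsilon\in\{-1,1\}^{h-1}$, introduce a variable $y_\varepsilon$ and the two inequalities

$$\sum_{j=1}^{h-1}\varepsilon_j\tau_jz_j\ \pm\ \tau_hy_\varepsilon\ \ge\ 0. \tag{4}$$

These have pattern $\tau$, and their number is constant. Each $y_\varepsilon$ is a lock, so every body contains all of (4).

Adding the two inequalities for $\varepsilon$ gives $\sum_j\varepsilon_j\tau_jz_j\ge0$. Since this holds for all $\varepsilon$, the system (4) forces $z=0$, and then $y=0$. The new bodies are therefore the completed old bodies, each together with (4). They correspond bijectively to the negative cycles of $G$, and Theorem 1 follows from Proposition 2. □

## 3 Proof of Theorem 2

Call the vectors $\pm e_1,\dots,\pm e_n$ *literals*. After positive scaling, every vector with a bidirected pattern is a difference $q-p$ of two distinct literals. All input vectors in this section have this form, and vectors that coincide after scaling are kept as distinct elements. We shall prove the following.

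**Proposition 3** *Given sets $F$ and $E$ of such vectors and one more such vector $g$, the minimal sets $Y\subseteq E$ with $g\in\operatorname{cone}(F\cup Y)$ can be generated in polynomial total time.*

Let us first deduce Theorem 2. Let $X$ be a minimal generating subset of $\mathcal A$, and let $g\in X$. Apply Proposition 3 with $F=X\setminus\{g\}$ and $E=\mathcal A\setminus X$. For each resulting $Y$, reduce $F\cup Y$ greedily to a minimal generating set $X'$, and call $X'$ a *neighbor* of $X$. The minimality of $Y$ gives $X'\setminus X=Y$. So there are no more sets $Y$ than minimal generating sets, and all neighbors of $X$ are found in time polynomial in the input and total output sizes.

Every minimal generating set $X^*$ can be reached from $X$ by passing to neighbors. If $X\ne X^*$, choose $g\in X\setminus X^*$. One of the sets $Y$ lies in $X^*\setminus X$, and the corresponding neighbor satisfies $|X'\setminus X^*|<|X\setminus X^*|$. A graph search therefore generates the whole family in polynomial total time.

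To obtain incremental polynomial time, let a partial list $\mathcal X$ be given. We can test whether a generating subset $\mathcal A'$ contains an unlisted minimal generating set, by running the above algorithm on $\mathcal A'$ with the time bound for $|\mathcal X|$ outputs. If it stops, we compare its output with $\mathcal X$. If it does not, the answer is yes. Starting from $\mathcal A$, and deleting vectors as long as the answer remains yes, we find an unlisted set whenever there is one. This proves Theorem 2, assuming Proposition 3.

We turn to the proof of Proposition 3. We call the vectors of $F$ *fixed*. To *fix* a set $G\subseteq E$ means to pass to the instance $(F\cup G,\,E\setminus G,\,g)$. Write $g=-(u+v)$, where $u$ and $v$ are literals, possibly equal.

A vector $q-p$ has the two *arcs* $(p,q)$ and $(-q,-p)$, which coincide if $q=-p$. Let $D(X)$ be the digraph on the literals formed by the arcs of the vectors in $X$. Every walk from $p$ to $q$ has a *mirror image*, which is a walk from $-q$ to $-p$ using the same vectors.

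For a literal $s$ and $Y\subseteq E$, let $R_s(Y)$ be the set of literals reachable from $s$ in $D(F\cup Y)$. For $s\in\{u,v\}$, we say that $Y$ *closes* $s$ if $R_s(Y)$ contains $-u$ or $-v$. A set of literals *touches* a vector if it contains the tail of one of the arcs of that vector. We use four facts.

- **(R1)** If $R_s(Y)$ contains an opposite pair $p,-p$, then it contains $-s$.
- **(R2)** We have $-v\in R_u(Y)$ if and only if $-u\in R_v(Y)$. In that case $Y$ closes both $u$ and $v$.
- **(R3)** If $R_s(Y)$ touches no vector of $Z\setminus Y$, then $R_s(Y\cup Z)=R_s(Y)$.
- **(R4)** If $K$ is a minimal set closing $v$, and $R_u(Y)$ touches a vector of $K$, then $Y\cup K$ closes both $u$ and $v$.

The first two follow by taking mirror images, and the third is immediate. For (R4), we are done by (R2) if $-u\in R_v(K)$. Otherwise $D(F\cup K)$ has a walk from $v$ to $-v$, and by minimality it uses every vector of $K$. Its mirror image also goes from $v$ to $-v$. So $-v$ is reachable from the tail of every arc of every vector of $K$, and $-v\in R_u(Y\cup K)$.

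**Lemma 2** *We have $g\in\operatorname{cone}(F\cup Y)$ if and only if $Y$ closes both $u$ and $v$.*

**Proof:** The vectors along a walk from $p$ to $q$ sum to $q-p$. If $Y$ closes both literals, then either there is a walk from $u$ to $-v$, or there are walks from $u$ to $-u$ and from $v$ to $-v$. In each case $g$ lies in the cone.

Conversely, suppose that $Y$ does not close $u$; the case of $v$ is symmetric. By (R1), the set $R=R_u(Y)$ has no opposite pair. Let $x$ be the sum of its members. For a literal $p$, the value $p^Tx$ is $1$ on $R$, $-1$ on $-R$, and $0$ elsewhere. No arc leaves $R$ or enters $-R$, so every vector of $F\cup Y$ has nonnegative inner product with $x$. But $u\in R$ and $v\notin -R$, so $g^Tx<0$. □

The next observation will bound the output of every auxiliary problem.

**Lemma 3** *Let $\Psi$ be a monotone property of subsets of $E$ with $N$ minimal sets. For any $G,E'\subseteq E$, there are at most $N$ minimal sets $Z\subseteq E'$ such that $G\cup Z$ satisfies $\Psi$.*

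**Proof:** Any minimal set $Y\subseteq G\cup Z$ satisfying $\Psi$ has $Y\setminus G=Z$, so $Y$ determines $Z$. □

We now define the initial segments used by the algorithm. Choose a source literal $s$ and a target set $T$ of literals. For a sequence $\pi=(y_1,\dots,y_k)$ of distinct vectors of $E$, put

$$R_{-1}=\emptyset,\qquad R_i=R_s(\{y_1,\dots,y_i\})\quad(0\le i\le k),\qquad R^-(\pi)=R_{k-1}.$$

We call $\pi$ a *chain* if $R^-(\pi)$ misses $T$, and each $y_i$ is touched by $R_{i-1}$ but not by $R_{i-2}$. The empty sequence is a chain, and we also treat chains as sets. Each vector of a chain $\pi$ has an arc with both ends in $R_s(\pi)$, and its mirror image has both ends in $-R_s(\pi)$. Define

$$E(\pi)=\pi\cup\{y\in E\mid R^-(\pi)\text{ does not touch }y\}.$$

Let $\Psi$ be a monotone property, testable in polynomial time, such that $R_s(Y)$ meets $T$ whenever $Y$ satisfies $\Psi$. A chain $\pi$ is *live* if $E(\pi)$ satisfies $\Psi$. It is a *candidate* if all its proper prefixes are live.

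**Lemma 4** *If $\Psi$ has $N$ minimal sets, then all live chains and all candidates can be listed in time polynomial in the input size and $N$.*

**Proof:** Let $\pi=(y_1,\dots,y_k)$ be live, and let $Y\subseteq E(\pi)$ be a minimal set satisfying $\Psi$. Suppose that $y_1,\dots,y_{i-1}\in Y$, where $i\le k$. Since $R_{i-1}$ misses $T$, it touches a further vector of $Y$, by (R3). The only further vector of $E(\pi)$ that it touches is $y_i$. By induction, $Y$ contains $\pi$, and $Y$ and $k$ determine $\pi$. So there are at most $(|E|+1)N$ live chains.

If $\pi'$ is a prefix of $\pi$, then $E(\pi)\subseteq E(\pi')$. Thus prefixes of live chains are live. Starting from the empty chain and trying all one-vector extensions of every live chain, we find all live chains and all candidates. □

Unless stated otherwise, from now on $s\in\{u,v\}$ and $T=\{-u,-v\}$. A minimal set closing $s$ is either a chain, or a chain followed by a path that can be entered from both ends.

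**Lemma 5** *Let $L\subseteq E$ be a minimal set closing $s$. Either $L$ can be ordered as a chain, or $L$ is the disjoint union of a chain $\sigma$ and $\ell\ge2$ distinct vectors $z_1,\dots,z_\ell$, with arcs $(p_i,q_i)$, such that:*

1. *$p_1,-q_\ell\in R_s(\sigma)$, and $p_{i+1}$ is reachable from $q_i$ in $D(F)$ for $i<\ell$;*
2. *both $(\sigma,z_1,\dots,z_{\ell-1})$ and $(\sigma,z_\ell,\dots,z_2)$ are chains;*
3. *$L\subseteq E(\sigma)$.*

**Proof:** Start with $\sigma$ empty. As long as $\sigma$ does not close $s$ and $R_s(\sigma)$ touches exactly one vector of $L\setminus\sigma$, append that vector. The result is a chain with $L\subseteq E(\sigma)$. If it closes $s$, then $L=\sigma$. Otherwise $R=R_s(\sigma)$ is disjoint from $(-R)\cup T$, and by (R3) it touches at least two vectors of $L\setminus\sigma$.

Take a shortest path from $R$ to $(-R)\cup T$ in $D(F\cup L)$. Only its first vertex lies in $R$, and only its last can lie in $-R$. Hence it uses no vector of $\sigma$. Let $(p_1,q_1),\dots,(p_\ell,q_\ell)$ be its arcs outside $D(F)$, in order, and let $z_i\in L$ be a vector with arc $(p_i,q_i)$. These vectors close $s$ together with $\sigma$, so they exhaust $L\setminus\sigma$.

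If $R$ touches $z_i$, then either $p_i\in R$ and $i=1$, or $-q_i\in R$ and $i=\ell$. Since two distinct vectors are touched, we get $\ell\ge2$ and $p_1,-q_\ell\in R$. Moreover, each of $z_1,z_\ell$ occurs only once in the sequence.

Suppose that $z_i=z_j$ with $i<j<\ell$. The two arcs are then mirror images, so $p_j=-q_i$. By (R1), $L\setminus\{z_\ell\}$ closes $s$, a contradiction. So the $z_i$ are distinct.

It remains to check the second condition. By mirror symmetry, it suffices to treat the first sequence. This sequence is a proper subset of $L$, so it does not close $s$. Each $z_i$ is touched by $R_s(\sigma\cup\{z_1,\dots,z_{i-1}\})$, and $z_1$ is not touched by $R^-(\sigma)$.

For $2\le i<\ell$, put $S=R_s(\sigma\cup\{z_1,\dots,z_{i-2}\})$. If $p_i\in S$, then $L\setminus\{z_{i-1}\}$ closes $s$. If $-q_i\in S$, then $L\setminus\{z_\ell\}$ closes $s$. Both contradict minimality, so $S$ does not touch $z_i$. □

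For two chains $\alpha,\beta$ from $s$, define

$$E(\alpha,\beta)=\{y\in E\mid R^-(\alpha)\cup R^-(\beta)\text{ does not touch }y\}.$$

Note that $\alpha\cup E(\alpha,\beta)\subseteq E(\alpha)$, and likewise for $\beta$.

**Lemma 6** *Let $\Psi$ be either "closes $s$" or "closes both $u$ and $v$", and suppose that $E$ satisfies $\Psi$. For every minimal set $L$ closing $s$ there are candidates $\alpha,\beta\subseteq L$ such that either $L=\alpha\cup\beta$, or neither of them is live and $L\setminus(\alpha\cup\beta)\subseteq E(\alpha,\beta)$.*

**Proof:** If $L$ is a chain, let $\pi=\pi'=L$. Otherwise let $\pi,\pi'$ be the two chains of Lemma 5. Let $\alpha$ and $\beta$ be the longest prefixes of $\pi$ and $\pi'$ that are candidates, and suppose that $\alpha\cup\beta\ne L$.

Both prefixes are proper. This is clear if $L$ is a chain. In the other case, $\alpha=\pi$ would imply that $\sigma$ is live, so that $z_\ell\in\beta$ and $\alpha\cup\beta=L$. The case $\beta=\pi'$ is symmetric. By maximality, neither $\alpha$ nor $\beta$ is live.

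By the definition of a chain, $R^-(\alpha)$ touches no vector of $\pi\setminus\alpha$, and $R^-(\beta)$ touches no vector of $\pi'\setminus\beta$. If $\alpha=\beta$, the claimed inclusion follows from $\pi\cup\pi'=L$. If $\alpha\ne\beta$, then both are longer than $\sigma$. Every vector of $L\setminus(\alpha\cup\beta)$ then belongs to both $\pi$ and $\pi'$, and the inclusion follows again. □

When neither chain can be completed on its own, joining them is an ordinary directed path problem.

**Lemma 7** *Let $\alpha,\beta$ be chains from $s$, and put $E_0=E(\alpha,\beta)$. Suppose that neither $\alpha\cup E_0$ nor $\beta\cup E_0$ closes $s$. Then, for $Z\subseteq E_0$,*

$$\alpha\cup\beta\cup Z\text{ closes }s\quad\Longleftrightarrow\quad R_s(\alpha\cup Z)\text{ meets }-R_s(\beta). \tag{5}$$

*The minimal such sets $Z$ can be generated in polynomial total time.*

**Proof:** The implication from right to left follows from (R1). For the converse, put $U=R_s(\alpha\cup Z)$ and $U'=R_s(\beta\cup Z)$, and suppose that $U$ misses $-R_s(\beta)$. Neither $U$ nor $U'$ meets $T$ or contains an opposite pair.

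The arcs of $\beta$ lie inside $R_s(\beta)$ or inside $-R_s(\beta)$. Hence every literal of $U'$ is reachable from $R_s(\beta)$ in $D(F\cup Z)$. If $p\in U$ and $-p\in U'$, the mirror image of such a walk leads from $p$ into $-R_s(\beta)$, contrary to our assumption. So $U\cup U'$ has no opposite pair.

No arc of $F\cup Z$ leaves $U\cup U'$. Each arc of $\alpha\cup\beta$ lies inside this set or inside its negative, so it does not leave it either. Thus $R_s(\alpha\cup\beta\cup Z)\subseteq U\cup U'$, which proves (5).

Now fix $\alpha$ and restrict the remaining vectors to $E_0$. Use the target $-R_s(\beta)$, and let $\Psi$ be the right-hand side of (5). We claim that every minimal $Z$ can be ordered as a chain in this instance.

The set $U^*=R_s(\alpha\cup E_0)$ has no opposite pair, so each vector of $E_0$ has at most one arc with its tail in $U^*$. A simple path from $s$ to the target in $D(F\cup\alpha\cup Z)$ stays in $U^*$. By minimality, it therefore uses each vector of $Z$ exactly once. Order $Z$ as $y_1,\dots,y_k$ along this path. Then $R_{i-1}$ touches $y_i$, and $R_{k-1}$ misses the target. If $R_{i-2}$ touched $y_i$, it would contain the tail of the arc used by the path, and $y_{i-1}$ would be unnecessary. This proves the claim.

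Each of these chains is live, because it satisfies $\Psi$ itself. So Lemma 4 lists them. □

**Lemma 8** *For $s\in\{u,v\}$, the minimal subsets of $E$ closing $s$ can be generated in polynomial total time.*

**Proof:** Let $\Psi$ be "closes $s$", and let $N$ be the number of its minimal sets. We may assume $N\ge1$. List the candidates by Lemma 4. For each pair $\alpha,\beta$ of them, record $\alpha\cup\beta$. If neither is live, the hypothesis of Lemma 7 holds, and we also record $\alpha\cup\beta\cup Z$ for all sets $Z$ listed there.

By Lemma 3 there are at most $N$ such sets $Z$ for each pair, so the running time is polynomial in the input size and $N$. By Lemma 6, every minimal set closing $s$ is recorded. It remains to discard duplicates and all recorded sets that are not minimal sets closing $s$. □

We can now finish the proof of Proposition 3. Let $\Psi$ be "closes both $u$ and $v$". Call its minimal sets *solutions*, and assume that their number $N$ is positive. For $H\subseteq E$, define the procedure $\operatorname{Finish}(H)$ as follows.

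- If $H$ closes $u$, list the minimal $Z\subseteq E\setminus H$ such that $H\cup Z$ closes $v$.
- Otherwise, let $W(H)$ be the set of vectors of $E\setminus H$ not touched by $R_u(H)\setminus R_v(H)$. List the minimal $Z\subseteq W(H)$ such that $H\cup Z$ closes $u$.

In both cases, the procedure records the sets $H\cup Z$.

We claim that in both cases the stated condition on $H\cup Z$ is equivalent to $\Psi$. This is clear in the first case. In the second, by (R2), we need only consider a walk from $u$ to $-u$ in $D(F\cup H\cup Z)$. Such a walk uses a vector of $Z$. Let $p$ be the tail of its first arc from $Z$, and let $q$ be the head of its last. Then $p$ and $-q$ lie in $R_u(H)$, and both are tails of arcs of vectors in $W(H)$. Hence both lie in $R_v(H)$. This gives a walk from $v$ through $p$ and $q$ to $-v$, proving the claim.

By Lemmas 3 and 8, $\operatorname{Finish}(H)$ therefore takes time polynomial in the input size and $N$.

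The algorithm lists all candidates from $u$. For every pair $\alpha,\beta$ of them, with $G=\alpha\cup\beta$ and $E_0=E(\alpha,\beta)$, it performs two steps.

1. In the instance with $G$ fixed, list all live chains $\sigma$ from $v$, including the empty chain. Call $\operatorname{Finish}(G\cup\sigma)$ for each.
2. If $E_0$ closes $v$, and neither $\alpha\cup E_0$ nor $\beta\cup E_0$ closes $u$, use Lemma 7 to list the minimal $Z\subseteq E_0$ such that $G\cup Z$ closes $u$. Call $\operatorname{Finish}(G\cup Z)$ for each.

At the end it outputs, once each, the recorded sets that are solutions.

*Running time.* Lemmas 3 and 4 bound the number of pairs and the time for Step 1. For Step 2, it suffices to show that at most $N$ sets $Z$ are listed.

Let $K\subseteq E_0$ be a minimal set closing $v$. Since $\alpha\cup E_0$ does not close $u$, (R4) shows that $R_u(\alpha\cup E_0)$ touches no vector of $K$. By (R3),

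$$R_u(\alpha\cup K\cup Z)=R_u(\alpha\cup Z)\qquad\text{for all }Z\subseteq E_0.$$

By (5), the set $G\cup Z$ closes $u$ if and only if $G\cup K\cup Z$ does. Since $K$ closes $v$, this happens if and only if $G\cup K\cup Z$ satisfies $\Psi$. Lemma 3 now gives the bound $N$.

*Completeness.* Let $Y$ be a solution, and let $L\subseteq Y$ be a minimal set closing $u$. Take the candidates $\alpha,\beta\subseteq L$ given by Lemma 6. A call to $\operatorname{Finish}(L)$ records $Y$. If $L=G$, Step 1 makes this call with $\sigma$ empty. We may therefore assume that neither candidate is live and that $L\setminus G\subseteq E_0$.

Suppose first that $E_0$ closes $v$. Since $\alpha$ and $\beta$ are not live, neither $\alpha\cup E_0$ nor $\beta\cup E_0$ closes $u$. So Step 2 is performed. It lists $L\setminus G$ and calls $\operatorname{Finish}(L)$.

Suppose next that $E_0$ does not close $v$. Choose a minimal $Z\subseteq Y\setminus G$ such that $G\cup Z$ closes $v$, and then a minimal $K\subseteq G\cup Z$ closing $v$. Since $K\not\subseteq E_0$, some vector of $K$ is touched by $R^-(\alpha)\cup R^-(\beta)\subseteq R_u(G)$. By (R4), $G\cup Z$ closes both literals, and hence $Y=G\cup Z$.

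Thus, in the instance with $G$ fixed, $Z$ satisfies $\Psi$ and is a minimal set closing $v$. Apply Lemma 5 to $Z$ in that instance, with source $v$. If $Z$ is a chain, then it is live, and Step 1 calls $\operatorname{Finish}(Y)$, which records $Y$.

Otherwise $Z=\sigma\cup\{z_1,\dots,z_\ell\}$, and $\sigma$ is live by the third condition of Lemma 5. So Step 1 calls $\operatorname{Finish}(H)$ for $H=G\cup\sigma$. If $H$ closes $u$, this call records $Y$. If not, it records $Y$ provided that every $z_i$ belongs to $W(H)$, which we now verify.

We know that $p_1,-q_\ell\in R_v(H)$. If $p_i\in R_u(H)$ for some $i>1$, there is a walk from $u$ through $p_i$ and $q_\ell$ to $-v$ that avoids $z_1$. If $-q_i\in R_u(H)$ for some $i<\ell$, there is a walk from $u$ through $-q_i$ and $-p_1$ to $-v$ that avoids $z_\ell$. By (R2), each of these contradicts the minimality of $Y$. So whenever an arc of some $z_i$ has its tail in $R_u(H)$, that tail is $p_1$ or $-q_\ell$, and it lies in $R_v(H)$. Hence every $z_i$ belongs to $W(H)$.

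Every solution is therefore recorded. By Lemma 2 this proves Proposition 3, and with it Theorem 2. □
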